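# Cancellation and Confidence: A Sharp Threshold at $4d$ Queries for Interaction Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when exact nuisance cancellation is compatible with reliable estimates of Banzhaf interactions among $d$ binary features. The CUBE estimator of Kim et al. (2025) has mean squared error $O(V_S/B)$, where $B$ is the query budget and $V_S$ is the uncanceled response energy. We show that the budget needed to extend this guarantee to higher moments has a sharp threshold at $4d$. Below it, every procedure, including adaptive and nonlinear ones, has exponentially large normalized $L^p$ risk for every $p>2$. At budgets up to $(4-\eta)d$, Chebyshev's bound on CUBE's sign risk is optimal up to a constant. For every fixed $p$ and $\eta>0$ and all large $d$, any budget $B\ge(4+\eta)d$ permits $L^p$ error $O(\sqrt{V_S/B})$, using one nonadaptive balanced design for all interactions. The threshold does not depend on $p$, whereas medians of independent balanced contrasts need at least $(p-o(1))d$ queries.

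## 1 Introduction

An interaction estimate often supports a single decision, such as whether two features reinforce each other. The reliability of that decision depends on the tail of the estimation error. Kim et al. (2025) make this concrete for CUBE, a randomized foldover design, by exhibiting two responses with equal mean squared error and different sign risks. Their optimality theorem covers mean squared error among equal-weight balanced contrasts. It leaves open how much reliability another procedure could gain.

The usual remedy for heavy tails is to split the budget and take a median. Exact cancellation makes splitting expensive, since each part needs at least $2d$ queries. Fitting all the canceled terms by regression needs order $d^2$ queries. We ask how much redundancy is necessary.

The answer is asymptotically a factor of two. For fixed $p>2$ and $\eta>0$, the minimax $L^p$ error in units of $\sqrt{V_S}$ behaves as follows.

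| Query budget | Minimax risk over all procedures |
|---|---|
| $B<2d$ | infinite |
| $(2+\eta)d\le B<4d$ | $2^{(1/2-1/p)d+O(\log d)}$ |
| $(4+\eta)d\le B\le 2^{d-1}$ | $\Theta(B^{-1/2})$ |

The first row is the classical dimension obstruction. The transition at $4d$ is the new result.

Our contributions are:

- **A sign-risk lower bound for all procedures.** When $B\le(4-\eta)d$, an effect of size $\lambda\sqrt{V_S/B}$ has worst-case sign risk $\Omega_\eta(\lambda^{-2})$, even for exponentially large $\lambda$.
- **A balanced design that corrects outliers.** Its group means form a noisy real Reed–Muller codeword. Decoding controls any fixed moment with $(4+\eta)d$ queries, without assumptions on the response.
- **A separation from repetition.** Medians of independent balanced contrasts need a budget that grows linearly with the moment order.

## 2 Related Work

### 2.1 Balanced Designs and Randomized Quadrature

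The minimum size of a balanced design goes back to Rao (1947), and Paley's (1933) matrices attain it. Owen (1994) analyzes the variance of randomized orthogonal arrays. Kuperberg (2006) uses codes to reduce the size of cubature formulas. Kim et al. (2025) obtain the worst-case normalized mean squared error $2/(B-6)$ for CUBE. We keep their target and normalization and allow arbitrary procedures.

### 2.2 High-Confidence Integration

Median amplification (Jerrum et al., 1986) underlies optimal confidence bounds for Sobolev integration (Kunsch and Rudolf, 2019) and recent robust quasi-Monte Carlo rules (Pan and Owen, 2022; Ye et al., 2026). The closest lower bound we know is due to Kunsch (2023), who uses narrow bumps to show that *linear* quadrature has polynomial error tails at low smoothness. Our hard responses also use rare spikes, but cancellation makes the obstruction apply to nonlinear procedures.

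### 2.3 Robust Designs and Coding

Our decoder is a least-quantile fit (Rousseeuw, 1984). Müller (1995) relates breakdown points to identifiability on subdesigns, and Fontana et al. (2022) study robustness through linear dependencies among runs. Our rank inequality is familiar from self-associated point sets (Eisenbud and Popescu, 2000).

Our labels form a Hamming ball, the finite-field version of Ruzsa's niveau sets (Ruzsa, 1991; Green, 2005). We combine them with Paley matrices through a block product of the kind used by Diţă (2004). The analysis borrows the multiplicity argument of Sarnak and Xue (1991) and Gowers (2008), and the entropy approach to Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009).

## 3 Method

### 3.1 Explanation Target and Risk

Let $d\ge4$ and $\Omega=\{-1,+1\}^d$. Expand a response as $h=\sum_A\theta_A\phi_A$, where $\phi_A(z)=\prod_{j\in A}z_j$. The Banzhaf interaction of $S$ is $2^{|S|}\theta_S$. Following Kim et al. (2025), set
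$$V_S(h)=\sum_{|A|\ge4,\ |A|\text{ even}}\theta_{S\triangle A}^2 .$$

A bar denotes the uniform average of a function, and norms of functions also use the uniform measure. Querying $h$ is equivalent to querying $g=h\phi_S$, which decomposes as
$$g(z)=g_{\rm odd}(z)+z^\top Qz+f(z),\qquad \bar g=\operatorname{tr}Q=\theta_S,\qquad \|f\|_2^2=V_S(h).\tag{3.1}$$
Here $Q$ is symmetric and $f$ collects the even Fourier levels from four upward. Let $\mathcal N$ be the space of sums of an odd function and a quadratic form. Then $V_S(h)=\operatorname{dist}(g,\mathcal N)^2$.

A *procedure* makes at most $B$ queries and returns a measurable estimate $\hat\theta_S$. It may be randomized and adaptive. Let $\mathfrak R_p(d,B)$ be the infimum of the $c$ for which some procedure satisfies
$$\big(\mathbb E|\hat\theta_S-\theta_S|^p\big)^{1/p}\le c\sqrt{V_S(h)}\qquad\text{for every }h.$$
For $B<2^d$, restricting to $V_S(h)>0$ gives the same value. Indeed, perturbing $g\in\mathcal N$ by a vanishing amount at one point forces exactness whenever that point is not queried, and every execution omits some point.

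The minimax sign risk at signal strength $\lambda$ is
$$\mathfrak D(d,B,\lambda)=\inf_{\text{procedures}}\ \sup_{h:\ \theta_S\ne0,\ B\theta_S^2\ge\lambda^2V_S(h)}\Pr(\hat\theta_S\theta_S\le0).$$
By (3.1), neither risk depends on $S$.

### 3.2 Coded Balanced Queries

Fix $p\ge2$ and $\eta>0$, and let $B\ge(4+\eta)d$ with $d$ sufficiently large. Throughout, $C$ denotes constants depending only on $p$ and $\eta$.

**Parameters.** Choose an even integer $k>2p$, and put $\ell=5k$ and $K=2^{\ell-1}$. Choose $\kappa\in(0,1/2]$ with $(1-\kappa)^4(1+\eta/4)\ge1$. By the central limit theorem, we can fix $r>\ell$ so that the Hamming ball
$$U=\{u\in\mathbb F_2^r:|u|\le(r-\ell)/2\}$$
has size $n\ge(1-\kappa)2^{r-1}$. None of these parameters depends on $d$ or $B$.

Let $q\equiv3\pmod4$ be the largest such prime with $2^{r+1}(q+1)\le B$, and put $L=q+1$. The prime number theorem in progressions gives $q\ge(1-\kappa)B/2^{r+1}$. Hence
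$$d/n\le(1-\kappa)^2q.\tag{3.2}$$

**Paley matrix.** Let $\chi$ be the quadratic character of $\mathbb F_q$. The $L\times q$ matrix $H$ has rows indexed by $\mathbb F_q\cup\{\infty\}$, with $H_{\infty,a}=1$, $H_{a,a}=-1$, and $H_{b,a}=\chi(b-a)$ otherwise. Its columns are orthogonal (Paley, 1933).

Weil's (1948) bound states that $|\sum_x\chi(\prod_{i\le s}(x-a_i))|\le(s-1)\sqrt q$ for distinct $a_1,\dots,a_s$. Consequently, if $w$ is the entrywise product of $s\ge1$ distinct columns or $s\ge2$ distinct rows of $H$, then
$$\Big|\sum_i w_i\Big|\le3s\sqrt q.\tag{3.3}$$

**Randomization.** Draw labels $u_1,\dots,u_d$ independently and uniformly from $U$. Features with the same label form a *class*. Condition on the event $\mathcal E$ that every class has at most $(1-\kappa)q$ members. By (3.2) and the law of large numbers, $\Pr(\mathcal E)\ge1/2$.

Independently for each class $u$, draw a uniform permutation $\pi_u$ of the rows of $H$ and a uniform injection $j\mapsto a_j$ into its columns. Draw independent uniform signs $\sigma_j$. Define
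$$\xi_{b,j}=\sigma_jH_{\pi_{u_j}(b),a_j},\qquad \omega_j(t)=(-1)^{\langle u_j,t\rangle},\qquad z(t,b)=\xi_b\odot\omega(t),$$
where $\odot$ is the coordinatewise product.

We query $\pm z(t,b)$ for every $t\in\mathbb F_2^r$ and every row $b$, using $2^{r+1}L\le B$ queries. Summing over $t$ balances pairs of features in different classes, and summing over $b$ balances pairs in the same class. The design therefore meets the balance and reversal conditions of Kim et al. (2025).

### 3.3 Effect Estimation

Let $\mathcal C$ be the real span of the functions $t\mapsto(-1)^{\langle w,t\rangle}$ with $|w|\le r-\ell$. Write $|y|_{(K)}$ for the $K$th largest absolute entry of a vector $y$.

**Algorithm 1 (coded contrast).** For each target $S$, with $g=h\phi_S$:

1. Compute the group means $Y_t=\frac1{2L}\sum_b[g(z(t,b))+g(-z(t,b))]$.
2. Choose $\hat c\in\mathcal C$ minimizing $|Y-\hat c|_{(K)}$, with a fixed rule for ties.
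3. Return $\hat\theta_S=2^{-r}\sum_t\hat c(t)$.

Step 2 solves one linear program for each choice of $K-1$ omitted entries, so a minimizer exists. The algorithm does not need to know $V_S(h)$.

## 4 Theory

### 4.1 Unverifiable Queries

In this subsection and the next, $1\le B<4d$ and $\gamma=1-B/(4d)$. We first show that a query set which determines the target contains many influential responses that cannot be checked against the others.

**Lemma 4.1 (Unverifiable queries).** *Let $P\subseteq\Omega$ with $|P|\le B/2$. At least one of the following holds.*

*(a) Some quadratic form with nonzero mean vanishes on $P$.*

*(b) For at least $\gamma d/2$ points $x\in P$, some quadratic form $v_x$ equals $1$ at $x$, vanishes on $P\setminus\{x\}$, and has mean at least $\gamma/B$.*

*Proof.* If (a) fails, linear duality gives real weights with $I=\sum_{x\in P}w_xxx^\top$.

Let $P_0$ be the union of the supports of all linear relations among the matrices $xx^\top$, $x\in P$. A generic relation has support exactly $P_0$. If $M$ has the points of $P_0$ as rows, then $M^\top\Delta M=0$ for an invertible diagonal matrix $\Delta$. The range of $\Delta M$ lies in $\ker M^\top$, so
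$$\operatorname{rank}M\le|P_0|/2\le B/4=(1-\gamma)d.$$

For $x\in P\setminus P_0$, the matrix $xx^\top$ is outside the span of the others. Some quadratic form $v_x$ therefore restricts on $P$ to the indicator of $x$. Its mean is its trace, which equals $\sum_yw_yv_x(y)=w_x$.

Let $P_1=\{x\in P\setminus P_0:w_x\ge\gamma/B\}$, and let $\Pi$ be the orthogonal projection onto $(P_0\cup P_1)^\perp$. Then
$$\gamma d-|P_1|\le\operatorname{tr}\Pi=\sum_{x\in P\setminus(P_0\cup P_1)}w_x|\Pi x|^2\le\frac B2\cdot\frac\gamma B\cdot d .$$
Thus $|P_1|\ge\gamma d/2$. ∎

### 4.2 Sign Risk Below the Threshold

To handle adaptivity, we use nearly invariant priors, as in the Hunt–Stein argument (Lehmann and Romano, 2005).

**Lemma 4.2 (Reduction to fixed query sets).** *Let $g$ be drawn from a finite family of functions satisfying $\bar g>0$ and $B\bar g^2\ge\lambda^2\operatorname{dist}(g,\mathcal N)^2$. Suppose that for every $X\subseteq\Omega$ with $|X|\le B$, with probability at least $\alpha$, the function $g$ agrees on $X$ with a member of $\mathcal N$ of negative mean. Then $\mathfrak D(d,B,\lambda)\ge\alpha/(1+\alpha)$.*

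*Proof.* Fix a procedure with worst-case sign risk $\delta$. Let $F_X(v)$ be the probability that, on input $v$, its query set is exactly $X$ and its output is negative. This depends only on $v|_X$.

Let $G$ be a centered Gaussian on $\mathcal N_0=\{v\in\mathcal N:\bar v=0\}$ with covariance $R^2I$. Independently, let $\log s$ be uniform on $[0,\Lambda]$. The inputs $sg+G$ and $-s+G$ both satisfy the signal condition, so
$$\sum_XF_X(sg+G)\le\delta,\qquad\sum_XF_X(-s+G)\ge1-\delta.$$

Fix $X$ and a value of $g$ that agrees on $X$ with some $v\in\mathcal N$, where $\bar v=-\beta<0$. Then
$$F_X(sg+G)=F_X\big(-\beta s+s(v+\beta)+G\big).$$
For fixed $\Lambda$, the shift $s(v+\beta)\in\mathcal N_0$ is bounded. Removing it changes the law of the input by $o(1)$ in total variation as $R\to\infty$. Replacing $\beta s$ by $s$ then changes the law by at most $|\log\beta|/\Lambda$.

There are finitely many pairs $(X,g)$. Letting $R\to\infty$ and then $\Lambda\to\infty$ gives
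$$\delta\ge\alpha\sum_X\mathbb EF_X(-s+G)-o(1)\ge\alpha(1-\delta)-o(1).\qquad∎$$

**Theorem 4.3 (Sign-risk lower bound).** *If $B<4d$ and $1\le\lambda^2\le\gamma^22^d/(32B)$, then*
$$\mathfrak D(d,B,\lambda)\ge\frac{\gamma^3}{1024\,\lambda^2}.$$

*Proof.* Put $a=2B/\gamma$ and $\rho_0=\gamma^2/(16B\lambda^2)$. Let $\Gamma$ be the union of a uniformly random collection of $\lfloor\rho_02^{d-1}\rfloor\ge1$ distinct reversal pairs $\{x,-x\}$. Its density $\rho$ lies in $[\rho_0/2,\rho_0]$. The function $g=1-a\mathbf 1_\Gamma$ satisfies the signal condition, because
$$\bar g=1-a\rho\ge\frac12,\qquad\operatorname{dist}(g,\mathcal N)^2\le a^2\rho\le\frac B{4\lambda^2}.$$

Fix $X$ with $|X|\le B$. Let $P$ contain one point of each reversal pair included in $X$. It suffices to match $g$ on $P$ by a quadratic form of negative mean. An odd function then corrects the values at the unpaired points of $X$. Note that constants are quadratic forms on $\Omega$, and that $|P|\rho\le1/2$.

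In case (a) of Lemma 4.1, scale the vanishing form $v$ to have mean $2$. With probability at least $1/2$, the set $\Gamma$ misses $P$, and $1-v$ is a match.

In case (b), suppose that $\Gamma\cap P=\{x\}$ for one of the listed points. Then $1-av_x$ is a match, with mean at most $-1$. These events are disjoint, and each has probability at least $\rho(1-|P|\rho)\ge\rho_0/4$. Since $d>B/4$, their total probability is at least
$$\frac{\gamma B}8\cdot\frac{\rho_0}4=\frac{\gamma^3}{512\lambda^2}.$$
Apply Lemma 4.2 with this value of $\alpha$. ∎

Chebyshev's inequality bounds CUBE's sign risk by $2B/((B-6)\lambda^2)$. At its admissible budgets below $4d$, and throughout this range of $\lambda$, no procedure improves that guarantee by more than a factor $O(\gamma^{-3})$.

### 4.3 Cancellation and Decoding

We now return to the design of Section 3.2. With $f$ as in (3.1), put
$$e_t=\frac1L\sum_bf(z(t,b)).$$

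**Proposition 4.4 (Stable decoding).** *For every realization of the design, $|\hat\theta_S-\theta_S|\le C|e|_{(K)}$.*

*Proof.* Reversal removes $g_{\rm odd}$, so $Y=c+e$, where
$$c(t)=\operatorname{tr}Q+\sum_{i\ne j}Q_{ij}\Big(\frac1L\sum_b\xi_{b,i}\xi_{b,j}\Big)(-1)^{\langle u_i+u_j,t\rangle}.$$
Terms with $u_i=u_j$ vanish by column orthogonality. All others have $1\le|u_i+u_j|\le r-\ell$. Hence $c\in\mathcal C$ and $\bar c=\theta_S$.

Every nonzero member of $\mathcal C$ has at least $2^\ell$ nonzero values. This is the usual Reed–Muller distance argument: choose a monomial of top degree and fix the variables outside it, of which there are at least $\ell$. Each resulting restriction is nonzero.

By minimality, $|Y-\hat c|_{(K)}\le|e|_{(K)}$. Thus $|\hat c-c|\le2|e|_{(K)}$ outside a set of at most $2K-2<2^\ell$ indices. The maximum absolute value outside such a set is a norm on $\mathcal C$. There are finitely many such sets, so each of these norms controls the mean with a constant depending only on $r$ and $\ell$. ∎

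### 4.4 Moment Bounds Above the Threshold

The group errors are dependent, and only the $L^2$ norm of $f$ is controlled. We use two estimates, proved in Appendix A. The first concerns different rows, and the second concerns different groups within one row.

**Lemma 4.5 (Distinct rows).** *Condition on any labels satisfying $\mathcal E$. For $1\le m\le k$ and any $\psi_1,\dots,\psi_m:\Omega\to\mathbb R$,*
$$\Big|\mathbb E\sum_{b_1,\dots,b_m\text{ distinct}}\ \prod_{i=1}^m\psi_i(\xi_{b_i})\Big|\le C\prod_{i=1}^m\big(L|\bar\psi_i|+\sqrt L\,\|\psi_i\|_2\big).$$

**Lemma 4.6 (A common row).** *Fix a row $b$, a set $\Gamma\subseteq\Omega$ of density $\rho$, and linearly independent $t_1,\dots,t_m\in\mathbb F_2^r$. Over all the randomness of the design,*
$$\Pr\big(z(t_i,b)\in\Gamma\text{ for every }i\big)\le2\rho^{m/8}.$$

**Theorem 4.7 (Any fixed moment at twice the minimal budget).** *For every $p\ge2$ and $\eta>0$, there are $C$ and $d_0$ such that, for $d\ge d_0$ and $B\ge(4+\eta)d$, Algorithm 1 satisfies*
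$$\big(\mathbb E|\hat\theta_S-\theta_S|^p\big)^{1/p}\le C\sqrt{V_S(h)/B}\qquad\text{for all }h\text{ and }S.$$
*In particular, $\mathfrak D(d,B,\lambda)\le(C/\lambda)^p$.*

*Proof.* If $f=0$, Proposition 4.4 gives exact recovery. Otherwise it suffices to bound $|e|_{(K)}$ when $\|f\|_2=1$. For $\lambda\ge1$, set
$$\tau=\sqrt{\lambda L},\qquad\Gamma=\{|f|>\tau\},\qquad f_0=f\mathbf 1_{\Omega\setminus\Gamma}.$$
The density of $\Gamma$ is at most $1/(\lambda L)$. Since $\bar f=0$, we also have $|\bar f_0|\le1/\tau$. We exclude three events.

*A truncated group sum is large.* Fix the labels and $t$, and let $\psi(x)=f_0(x\odot\omega(t))$. For every integer $i\ge1$,
$$L\big|\overline{\psi^i}\big|+\sqrt L\,\|\psi^i\|_2\le2\tau^i.$$
Indeed, the left side is at most $L/\tau+\sqrt L$ for $i=1$, and at most $L\tau^{i-2}+\sqrt L\,\tau^{i-1}$ for $i\ge2$.

Expand $(\sum_b\psi(\xi_b))^k$ according to which row indices coincide. Lemma 4.5 bounds its expectation by $C\tau^k$. Since $k$ is even, Markov's inequality and a union bound over $t$ give
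$$\Pr\Big(\max_t\Big|\sum_bf_0(z(t,b))\Big|>\lambda\sqrt L\Big)\le C\lambda^{-k/2}.$$

*At least $k$ rows meet $\Gamma$.* Given the labels, let $\psi$ be the indicator that $x\odot\omega(t)\in\Gamma$ for some $t$. Its mean is at most $2^r/(\lambda L)$. Lemma 4.5 bounds the $k$th factorial moment of $\sum_b\psi(\xi_b)$, so
$$\Pr\Big(\sum_b\psi(\xi_b)\ge k\Big)\le C\big(2^r/\lambda+\sqrt{2^r/\lambda}\big)^k\le C\lambda^{-k/2}.$$

*Some row meets $\Gamma$ for at least $2^{4k}$ values of $t$.* These values include $4k$ linearly independent vectors. By Lemma 4.6 and a union bound, this event has probability at most $CL(\lambda L)^{-k/2}\le C\lambda^{-k/2}$.

Outside these events, fewer than $k2^{4k}\le K$ groups meet $\Gamma$, and every other group has $|e_t|\le\lambda/\sqrt L$. Therefore
$$\Pr\big(\sqrt L\,|e|_{(K)}>\lambda\big)\le C\lambda^{-k/2}.$$
Integrate this tail using $k/2>p$, and apply Proposition 4.4 and $L\ge B/C$. The sign bound follows from Markov's inequality. ∎

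### 4.5 Minimax Comparison

**Corollary 4.8 (Sharp threshold).** *Fix $p>2$ and $\eta>0$, and let $d\to\infty$.*

1. *If $B<2d$, then $\mathfrak R_p(d,B)=\infty$.*
2. *If $B<4d$, then $\mathfrak R_p(d,B)\ge2^{(1/2-1/p)d}d^{-O(1)}$. If $B\ge(2+\eta)d$, then $\mathfrak R_p(d,B)\le2^{(1/2-1/p)d}$.*
3. *If $(4+\eta)d\le B\le2^{d-1}$, then $\mathfrak R_p(d,B)=\Theta(B^{-1/2})$.*

*Proof.* Markov's inequality gives
$$\mathfrak R_p(d,B)\ge\lambda B^{-1/2}\,\mathfrak D(d,B,\lambda)^{1/p}.\tag{4.1}$$

(1) Fewer than $d$ reversal pairs are orthogonal to a common nonzero vector $y$. The form $\langle y,z\rangle^2$ vanishes on them and has positive mean. As in case (a) of Theorem 4.3, Lemma 4.2 applies with $g=1$ and $\alpha=1$, now for every $\lambda$. Let $\lambda\to\infty$ in (4.1).

(2) Apply (4.1) with the largest $\lambda$ allowed in Theorem 4.3, and use $\gamma\ge1/(4d)$. For the upper bound, choose a prime $q\equiv3\pmod4$ with $d\le q\le B/2-1$. Average $g$ over the rows of $d$ randomly signed Paley columns and their reversals. The error is an average of values of $f$ at uniformly distributed points. Its $L^p$ norm is at most $\|f\|_p\le2^{(1/2-1/p)d}\|f\|_2$.

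(3) Theorem 4.7 gives the upper bound. The lower bound is a standard Gaussian argument. Take $g(z)=\mu+\varepsilon_z$, with independent $\mu\sim N(0,1/B)$ and $\varepsilon_z\sim N(0,1)$. After at most $B$ adaptive queries, $\mu$ has posterior variance at least $1/(2B)$. At least half the cube is unobserved, so $\bar g$ has posterior variance at least $1/(8B)$. Since $\mathbb E\operatorname{dist}(g,\mathcal N)^2\le1$, we obtain $\mathfrak R_p\ge\mathfrak R_2\ge(8B)^{-1/2}$. ∎

**Proposition 4.9 (Cost of repetition).** *Fix $p>2$ and $\varepsilon>0$. Run independent equal-weight contrasts, each on a reversal-symmetric, pairwise balanced design with uniform random signs. Combine them by any rule whose output lies between the smallest and largest estimates. If the total budget is $B\le(p-\varepsilon)d$, the normalized $L^p$ risk is $2^{\Omega(d)}$.*

*Proof.* The rows of each design span $\mathbb R^d$ and come in reversal pairs. There are thus $J\le B/(2d)$ runs. Let $g$ be the indicator of one reversal pair, and put $\rho=2^{1-d}$. Then $\bar g=\rho$ and $\operatorname{dist}(g,\mathcal N)^2\le\rho$.

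With probability at least $\rho^J$, every run meets the pair and returns at least $2/B$. For large $d$, the normalized risk is therefore at least $B^{-1}\rho^{J/p-1/2}\ge B^{-1}\rho^{-\varepsilon/(2p)}$. ∎

## 5 Discussion

### 5.1 Why the Threshold Is Independent of the Moment

A consistency check on a quadratic form involves at least twice as many points as the dimension they span. This forces the factor of two in the lower bound.

The construction reaches the same factor because a Hamming ball of density just below $1/2$ has a sumset that omits the highest Fourier levels. Omitting $\ell$ levels gives distance $2^\ell$ and loses only $O(\ell/\sqrt r)$ in density. Any fixed number of outliers can therefore be corrected at almost the cost of detecting one.

For a small example, label $d=22$ features by the vectors of weight at most two in $\mathbb F_2^6$, and query $\pm\omega(t)$. The proof of Proposition 4.4 applies with $L=1$ and $\ell=2$. These $128$ queries recover the mean of every $g\in\mathcal N$ despite one arbitrarily corrupted response. Three separate balanced designs need at least $132$ queries.

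### 5.2 Integration Without Reversal

Fixing $z_d=1$ identifies even functions on $\Omega$ with arbitrary functions on $\{-1,+1\}^{d-1}$. Quadratic forms become polynomials of degree at most two. Our results thus also cover integration with error measured against the ANOVA residual beyond order two, the setting of strength-two orthogonal arrays. There the threshold is $2d$ evaluations, twice Rao's bound.

### 5.3 Limitations and Future Work

The constants $C$ and $d_0$ grow rapidly with $p$ and $1/\eta$, and we make no claim of practical gains at tabular dimensions. Algorithm 1 is not claimed to be unbiased or to retain CUBE's mean squared error constant. The lower bound uses nuisance components much larger than the target, so a known bound on their relative size could change the problem.

Two questions remain open. One is the behavior in the window $4d\le B\le(4+o(1))d$. The other is the optimal budget when the moment order grows with $d$.

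## 6 Conclusion

Exact cancellation needs asymptotically $2d$ queries, and combining it with control of any fixed higher moment needs asymptotically $4d$. At budgets a constant fraction below this threshold, CUBE's worst-case sign risk is optimal up to a constant among all procedures. Above it, a coded balanced design achieves error tails of any prescribed polynomial order.

## Appendix A: Proofs

### A.1 Distinct Rows (Lemma 4.5)

Put $D_0=n2^k+k$ and $D=nD_0$. Split each $\psi_i$ into its Fourier parts of degree at most $D$ and greater than $D$. Neither projection increases the absolute mean or the $L^2$ norm. By multilinearity and symmetry, it suffices to treat two cases.

**Case 1: every $\psi_i$ has degree at most $D$.** We use hypercontractivity: $\|\psi\|_s\le(s-1)^{D/2}\|\psi\|_2$ for $s\ge2$ and $\deg\psi\le D$ (O'Donnell, 2014, Theorem 9.21).

For $1\le|A|\le D$, let
$$W_A=\sum_b\prod_{j\in A}H_{\pi_{u_j}(b),a_j}.$$
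Choose a class $u$ meeting $A$, and condition on everything except $\pi_u$. Then $W_A=\sum_bw(\pi_u(b))w'(b)$, where $w$ is a nonempty product of at most $D$ distinct columns and $w'$ is a fixed sign vector. Equivalently,
$$W_A=2\sum_{b:\,w'(b)=1}w(\pi_u(b))-\sum_bw(b).$$
By (3.3), its conditional mean has absolute value at most $3D\sqrt q$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of a deviation of at least $x$ from that mean by $2e^{-x^2/(8L)}$. Hence $\|W_A\|_k\le C\sqrt L$.

For $\psi$ of degree at most $D$, with Fourier coefficients $\hat\psi(A)$,
$$\sum_b\psi(\xi_b)-L\bar\psi=\sum_{A\ne\emptyset}\hat\psi(A)W_A\phi_A(\sigma).$$
Hypercontractivity in $\sigma$, followed by Minkowski's inequality, gives
$$\Big\|\sum_b\psi(\xi_b)-L\bar\psi\Big\|_k^2\le C\Big\|\sum_{A\ne\emptyset}\hat\psi(A)^2W_A^2\Big\|_{k/2}\le CL\|\psi\|_2^2.\tag{A.1}$$

By inclusion–exclusion, the sum over distinct rows is a fixed linear combination, over partitions of $[m]$, of products $\prod_IZ_I$. Here $I$ ranges over the blocks and
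$$Z_I=\sum_b\prod_{i\in I}\psi_i(\xi_b).$$
For $I=\{i\}$, (A.1) gives $\|Z_I\|_k\le L|\bar\psi_i|+C\sqrt L\|\psi_i\|_2$. For $|I|\ge2$, each $\xi_b$ is uniform, so Hölder's inequality and hypercontractivity give
$$\|Z_I\|_k\le L\prod_{i\in I}\|\psi_i\|_{k|I|}\le C\prod_{i\in I}\sqrt L\,\|\psi_i\|_2.$$
Hölder's inequality over the at most $k$ blocks finishes this case.

**Case 2: $\psi_1$ has only Fourier levels above $D$.** For $m=1$ the expectation is zero, so assume $m\ge2$.

Add dummy features until each class has $q$ members. Extend each injection to a uniform bijection, and give the new features independent signs. The original coordinates keep their law, and the $\psi_i$ ignore the new ones. Fix distinct $b_1,\dots,b_m$. Let $\Phi$ be the density of the padded tuple $(\xi_{b_1},\dots,\xi_{b_m})$ with respect to the uniform measure. We first show that
$$\max\Phi\le CL^{n2^k}.\tag{A.2}$$

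Within one class, condition on $\pi_u$. The resulting $m\times q$ array is uniform on an orbit under column permutations and column sign changes. For $y\in\{-1,+1\}^{m-1}$, let $q_y$ count its columns equal to $\pm(1,y)$. Expand the indicator of such a column $x$ as $\prod_{i=2}^m(1+y_{i-1}x_1x_i)/2$. Every nonconstant term involves at least two distinct rows, so (3.3) gives
$$q_y=2^{1-m}q+O_k(\sqrt q).$$
The distribution $(q_y/q)_y$ thus has $\chi^2$ divergence, and hence relative entropy, $O_k(1/q)$ from uniform.

Write $\operatorname{Ent}$ for Shannon entropy in nats. The type-class bound (Cover and Thomas, 2006, Theorem 11.1.3) shows that the orbit has size
$$2^q\frac{q!}{\prod_yq_y!}\ge2^q(q+1)^{-2^{m-1}}e^{q\operatorname{Ent}((q_y/q)_y)}\ge C^{-1}L^{-2^k}2^{mq}.$$
Averaging over $\pi_u$ and multiplying over the $n$ independent classes proves (A.2).

Define
$$(T\psi)(x_2,\dots,x_m)=\mathbb E_{x_1}\big[\Phi(x_1,\dots,x_m)\psi(x_1)\big],$$
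with $x_1$ uniform. The functions $T\phi_A$ have three properties.

1. They are mutually orthogonal. The density $\Phi$ is invariant under multiplying all its arguments by one sign vector, so $T\phi_A$ transforms by the character $\phi_A$ under this action.
2. Their norms are unchanged when $A$ is permuted within classes, because $\Phi$ is invariant under those permutations.
3. By Parseval's identity, $\sum_A\|T\phi_A\|_2^2=\|\Phi\|_2^2\le\max\Phi$.

Let $A$ be in the Fourier support of $\psi_1$. It meets some class in more than $D_0$ features. It contains no dummy features, so this intersection has size at most $(1-\kappa)q\le q-D_0$. The orbit of $A$ under within-class permutations therefore has at least $\binom q{D_0}\ge L^{D_0}/C$ members.

Properties 2 and 3 give $\|T\phi_A\|_2^2\le CL^{n2^k-D_0}=CL^{-k}$. By property 1, $\|T\psi_1\|_2\le CL^{-k/2}\|\psi_1\|_2$. Cauchy–Schwarz under the uniform product measure now yields
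$$\Big|\mathbb E\prod_i\psi_i(\xi_{b_i})\Big|=|\langle T\psi_1,\psi_2\otimes\dots\otimes\psi_m\rangle|\le CL^{-k/2}\prod_i\|\psi_i\|_2.$$
Sum over at most $L^m$ tuples and use $m\le k$. ∎

### A.2 A Common Row (Lemma 4.6)

Given the labels, $\xi_b$ is uniform. At the cost of a factor $\Pr(\mathcal E)^{-1}\le2$, we may therefore use unconditioned labels and an independent uniform vector $\xi$.

The array $Z_{ij}=\xi_j(-1)^{\langle u_j,t_i\rangle}$ then has independent columns with a common law $\mu$ on $\{-1,+1\}^m$, invariant under negation. Since the $t_i$ are linearly independent and $n\ge2^r/4$, the law $\mu$ is at most four times the uniform law. For $a\in\mathbb R^m$, it follows that
$$\mathbb E_\mu e^{\langle a,y\rangle}=1+\mathbb E_\mu[\cosh\langle a,y\rangle-1]\le1+4(e^{|a|^2/2}-1)\le e^{2|a|^2}.$$

For any law $\nu$, use the variational inequality $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\langle a,y\rangle-\log\mathbb E_\mu e^{\langle a,y\rangle}$ with $a=\mathbb E_\nu y/4$. This gives
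$$\mathrm{KL}(\nu\|\mu)\ge\frac18\sum_i(\mathbb E_\nu y_i)^2\ge\frac18\sum_i\big(\log2-\operatorname{Ent}_\nu(y_i)\big).\tag{A.3}$$
The last step bounds the relative entropy of one sign by its $\chi^2$ divergence from uniform.

Let $\alpha$ be the probability that every row of $Z$ lies in $\Gamma$. We may assume $\alpha>0$, and we compute all entropies under the law conditioned on this event. That law has relative entropy $\log(1/\alpha)$ with respect to $\mu^{\otimes d}$. Apply the chain rule over columns, and use (A.3) for each column given the earlier ones:
$$\begin{aligned}
\log\frac1\alpha&\ge\frac18\sum_{i,j}\big(\log2-\operatorname{Ent}(Z_{ij}\mid\text{columns before }j)\big)\\
&\ge\frac18\sum_{i,j}\big(\log2-\operatorname{Ent}(Z_{ij}\mid Z_{i1},\dots,Z_{i,j-1})\big)\\
&=\frac18\sum_i\big(d\log2-\operatorname{Ent}(Z_{i1},\dots,Z_{id})\big)\ \ge\ \frac m8\log\frac1\rho .
\end{aligned}$$
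The final inequality holds because each row is supported on $\Gamma$, which has $\rho2^d$ points. Thus $\alpha\le\rho^{m/8}$. ∎
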